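# Token Herding: Dimension-Free Compression of Softmax Attention at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A long key–value cache can be replaced by a short one if the attention output stays within $\varepsilon$ for every query of norm at most $\rho$. For summaries that retain a subset of the tokens, the best known sizes grow like $\sqrt d/\varepsilon$ in dimension $d$, or like $1/\varepsilon^2$ when $d$ is unrestricted. Summaries made of synthetic tokens are used in practice, but their optimal size has been unknown. We prove that for each fixed $\rho\ge1$ it is $\Theta(1/\varepsilon)$ in unrestricted dimension, with no logarithmic factor. Our summary is an ordinary unweighted softmax cache of $e^{O(\rho)}/\varepsilon$ tokens. If the normaliser may carry signed weights, the optimal size for centred keys is $\Theta(e^\rho/\varepsilon)$, and the summary stays accurate when further tokens are appended. Both keys and values have to be synthesised: keeping either forces $\Omega(1/\varepsilon^2)$ tokens. The main proof uses the shift invariance of softmax to obtain an interior condition for herding in an infinite-dimensional space.

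## 1 Introduction

An attention head answers a query by averaging stored values, with weights determined by stored keys. The memory and time this takes are proportional to the number of stored tokens. When one context is consulted many times, it is worth replacing it by a short summary. The queries are not known in advance, and in a deep network they depend on the summaries used in earlier layers. It is therefore natural to ask for accuracy on all bounded queries at once.

The classical way to summarise is to keep a subset of the tokens. For a fixed query radius, sampling reaches uniform error $\varepsilon$ with $O(1/\varepsilon^2)$ tokens in any dimension. Discrepancy methods give $1/\varepsilon$, up to logarithms, for queries fixed in advance [5, 12]. Covering all queries costs a factor of about $\sqrt d$ [8, 14], as it does for kernel density estimates [18]. In high dimension, selection is no better than sampling.

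A summary need not consist of tokens that occurred in the context. Prefix tuning [13] and cartridges [10] treat keys and values as free parameters. This raises a basic question: *how many synthetic tokens are needed to reproduce an attention head on all bounded queries?* To our knowledge, no dimension-free bound better than the sampling bound has been published. One obstacle is that the softmax normaliser is a sum of positive terms. Adding a token can raise it where it is too small, but cannot lower it where it is too large.

We show that the answer is of order $1/\varepsilon$. Specifically, we prove that (i) every cache has an ordinary softmax summary of size $e^{O(\rho)}/\varepsilon$, whatever its length and dimension, (ii) signed normaliser weights reduce this to $O(e^\rho/\varepsilon)$ for centred keys, and (iii) summaries of either kind need $\Omega(e^\rho/\varepsilon)$ tokens. Result (i) is the main contribution. Its proof makes no attempt to approximate the normaliser. A translated copy of the cache has the same attention output as the original, so it supplies positive mass from which a correction can be subtracted.

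## 2 Background

### 2.1 Softmax Attention and Its Summaries

Write $|\cdot|$ for the Euclidean norm. The input consists of tokens $(k_i,v_i)\in\mathbb R^d\times\mathbb R^{d'}$, $i=1,\dots,n$, with $|k_i|\le1$ and $|v_i|\le1$. They carry positive weights $p_i$ that sum to one. The usual case is $p_i=1/n$. Define

$$
Z(q)=\sum_i p_ie^{\langle q,k_i\rangle},\qquad N(q)=\sum_i p_ie^{\langle q,k_i\rangle}v_i,\qquad A(q)=\frac{N(q)}{Z(q)}. \tag{1}
$$

Then $|A(q)|\le1$. We put $\mu=|\sum_ip_ik_i|\in[0,1]$ and call the keys *centred* if $\mu=0$. Throughout, $\rho\ge1$ and $0<\varepsilon\le1$.

An *ordinary cache* is a finite list $S$ of pairs in $\mathbb R^d\times\mathbb R^{d'}$. Its normaliser and output are

$$
Z_S(q)=\sum_{(k,v)\in S}e^{\langle q,k\rangle},\qquad A_S(q)=\frac1{Z_S(q)}\sum_{(k,v)\in S}e^{\langle q,k\rangle}v .
$$

A *signed cache* is a list of triples $(\hat k_j,\hat v_j,c_j)$ with $c_j\in\mathbb R$. Its output is $\hat N/\hat Z$, where

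$$
\hat N(q)=\sum_je^{\langle q,\hat k_j\rangle}\hat v_j,\qquad \hat Z(q)=\sum_jc_je^{\langle q,\hat k_j\rangle}.
$$

Signed caches include ordinary caches and caches with logit biases. Only an ordinary cache can be passed to an unmodified attention layer.

A cache of either kind is *$\varepsilon$-accurate* if its output is defined and lies within $\varepsilon$ of $A(q)$ for every $|q|\le\rho$. We measure size in tokens. Each token still holds $d+d'$ or more real numbers, so dimension-free size does not mean a dimension-free number of bits.

### 2.2 Selecting and Refitting Tokens

The closest work is that of Liberty, Andoni and Kleiner [14]. For suitably normalised inputs they find an $\varepsilon$-accurate subset of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$, and they give a lower bound of order $\sqrt d\,e^\rho/\varepsilon$ for coresets. Cohen [8] sharpens such bounds and provides efficient constructions. Streaming versions are treated in [6, 12], and the risk of compression is studied in [11].

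Another approach selects keys and then refits the values and normaliser weights, which produces a signed cache [20]. Theorem 3 below shows that refitting alone cannot beat $1/\varepsilon^2$ uniformly over queries. Free centres have a longer history for kernel machines, where they are known as reduced sets [3].

### 2.3 Herding and the Interior Condition

Let $\mathcal D$ be a bounded subset of a Hilbert space, with $0$ in its convex hull. Herding [7, 21] maintains a sum $R$ of elements of $\mathcal D$ and repeatedly adds an element $\Phi$ that minimises $\langle R,\Phi\rangle$. It is an instance of the Frank–Wolfe algorithm [2], and its analysis rests on

$$
\|R+\Phi\|^2=\|R\|^2+2\langle R,\Phi\rangle+\|\Phi\|^2. \tag{2}
$$

In general, the average of $s$ chosen elements has norm $O(s^{-1/2})$. If the convex hull contains a ball about $0$, then $\langle R,\Phi\rangle\le-c\|R\|$ and the rate becomes $O(1/s)$ [7]. No such ball exists for the usual infinite-dimensional kernel spaces [2].

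A weaker condition suffices to control pointwise error. Suppose that the space has a reproducing kernel $\Gamma$, and that the convex hull contains $\pm c\,\Gamma(\cdot,x)$ for every $x$. Then one can achieve $\langle R,\Phi\rangle\le-c|R(x)|$, so every large pointwise error allows a decrease in (2). The number of such errors is then bounded as in the perceptron theorem [16]. We construct a kernel for which the tokens of an ordinary cache have this property.

## 3 A Shift-Invariant Approach: Token Herding

By the definition of $A$, for all $q,w\in\mathbb R^d$,

$$
\sum_ip_i\,e^{\langle q,k_i+w\rangle}\big(v_i-A(q)\big)=0. \tag{3}
$$

Suppose that a correction calls for translated tokens with weights of both signs. Adding a large multiple of (3) makes all the weights positive and leaves the correction unchanged. One token can then be sampled according to these weights.

The algorithm has a parameter $\eta\in(0,\sqrt2]$ that limits how far tokens move. Set

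$$
\beta=\frac\eta\rho,\qquad M=\Big(1+\frac2\eta\Big)e^\rho,\qquad
s_0=\bigg\lceil\frac{104}{\varepsilon}\Big(1+\frac1\eta\Big)\Big(1+\frac{2\rho}\eta\Big)e^{(1+\mu+\eta+2/\eta)\rho}\bigg\rceil. \tag{4}
$$

A query $q$ *violates* $S$ if $|q|\le\rho$ and $|A_S(q)-A(q)|>\varepsilon$.

> **Algorithm 1: Token Herding**
>
> 1. Let $S$ consist of $s_0$ independent draws from the input with probabilities $p_i$. Redraw the list until its mean key is within $1/\rho$ of $\sum_ip_ik_i$.
> 2. Whenever a violating query $q_0$ is supplied, compute
> $$u_0=\frac{A(q_0)-A_S(q_0)}{|A(q_0)-A_S(q_0)|},\qquad a=\langle u_0,A(q_0)\rangle,\qquad h_i=e^{\langle q_0,k_i\rangle},\qquad \omega_i=M-ah_i .$$
> Draw one index $i$ with probability proportional to $p_i\omega_i$, and append to $S$ the token
> $$k_i'=k_i+\beta q_0,\qquad v_i'=\frac{Mv_i+h_iu_0}{\omega_i}.$$

**Theorem 1 (Ordinary caches).** *However the violating queries are chosen as a function of the past, Algorithm 1 appends at most $s_0$ tokens in expectation. Consequently, every input has an $\varepsilon$-accurate ordinary cache with at most $2s_0$ tokens. Each of these differs from an input token by at most $\eta$ in its key and at most $\eta$ in its value. For $\eta=\sqrt2$ the size is*

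$$
O\big(\rho\,e^{(1+2\sqrt2+\mu)\rho}/\varepsilon\big)=O\big(e^{(4+\mu)\rho}/\varepsilon\big),
$$

*with absolute implied constants.*

Appendix A constructs the Hilbert space used in the analysis, and Appendix B proves the results stated in the main text. The algorithm itself never computes a Hilbert norm.

*Remark:* An update costs $O((n+|S|)(d+d'))$ operations. The method therefore runs in expected time polynomial in $s_0$ and the input size for any explicit list of queries, and the bound on $|S|$ does not depend on that list. Accuracy on the whole ball requires a search for violating queries. We do not give a polynomial-time method for that search.

Signed weights remove the positivity obstacle. It is then enough to follow Maurey's sampling argument [19] by the pure greedy algorithm [9]. Both tools are standard, and together they give the optimal dependence on $\rho$.

**Theorem 2 (Signed caches).** *Every input has a signed cache with keys in the unit ball and at most $2\lceil6e^{(1+\mu)\rho}/\varepsilon\rceil$ tokens such that, for all $|q|\le\rho$,*

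$$
|\hat Z(q)-Z(q)|\le\tfrac\varepsilon4Z(q),\qquad|\hat N(q)-N(q)|\le\tfrac\varepsilon4Z(q). \tag{5}
$$

*This cache is $\varepsilon$-accurate. It remains so if the same further tokens, with arbitrary keys, positive weights and values in the unit ball, are added to both the input and the summary.*

Our lower bounds hold for signed caches, and hence for ordinary ones. They impose no bound on the norms of the synthetic tokens.

**Theorem 3 (Lower bounds).** *Let $\varepsilon\le1/10$. For each statement below there are dimensions $d,d'$ and an equally weighted input with centred keys for which it holds.*

*(a) Every $\varepsilon$-accurate signed cache has at least $e^\rho/(40\varepsilon)$ tokens.*

*(b) The values are scalar, and every $\varepsilon$-accurate signed cache has at least $\lfloor\rho^2/(10\varepsilon)\rfloor$ tokens.*

*(c) Every $\varepsilon$-accurate signed cache whose keys are multiples of input keys has at least $\rho^2/(20\varepsilon^2)$ tokens.*

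*(d) Every $\varepsilon$-accurate signed cache whose values are multiples of input values has at least $1/(10\varepsilon^2)$ tokens.*

Let $s_{\rm ord}(\rho,\varepsilon)$ and $s_{\rm sgn}(\rho,\varepsilon)$ be the least sizes of $\varepsilon$-accurate ordinary and signed caches, in the worst case over all $n,d,d'$ and all inputs with centred keys.

**Corollary 1 (Optimal size).** *There is an absolute constant $C$ such that, for $\rho\ge1$ and $\varepsilon\le1/10$,*

$$
\frac{e^\rho}{40\varepsilon}\le s_{\rm sgn}(\rho,\varepsilon)\le\frac{14e^\rho}{\varepsilon},\qquad
\frac{e^\rho}{40\varepsilon}\le s_{\rm ord}(\rho,\varepsilon)\le\frac{Ce^{4\rho}}\varepsilon .
$$

For fixed $\rho$, synthesis thus gives a quadratic saving over selection. Any fixed tolerance $\eta>0$ for moving the tokens is enough to obtain it.

*Remark:* For centred keys, Theorem 2 removes the factor $\sqrt d$ from the bound of [14] at every $\rho$. Theorem 1 has a larger exponent in $\rho$. It improves on the bounds for subsets once $d$ and $1/\varepsilon$ exceed fixed powers of $e^\rho$.

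## 4 Applications

### 4.1 Networks That Attend to a Fixed Context

Consider $L$ layers of the form

$$
T_\ell(x)=F_\ell\big(x,A_\ell(q_\ell(x))\big),
$$

where $A_\ell$ is attention to a fixed cache, as in cross-attention. Assume that $|q_\ell(x)|\le\rho$ for every state $x$, which holds if queries are normalised. Assume also that $T_\ell$ is $\lambda$-Lipschitz and that $F_\ell$ is $1$-Lipschitz in its second argument.

**Corollary 2.** *Each cache can be replaced by an ordinary cache of size $O(e^{5\rho}/\varepsilon)$ so that, for every input, the output of the network changes by at most $\varepsilon\sum_{j<L}\lambda^j$.*

### 4.2 Distilling a Kernel Regression Dataset

Given examples $(x_i,y_i)$ with $|x_i|\le r$ and $|y_i|\le1$, the Gaussian Nadaraya–Watson estimator is

$$
f(x)=\frac{\sum_ie^{-|x-x_i|^2/(2\sigma^2)}\,y_i}{\sum_ie^{-|x-x_i|^2/(2\sigma^2)}} .
$$

Coresets for $f$ were studied in [22], with sizes that depend on the dimension. On a bounded domain, synthetic examples avoid this dependence.

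**Corollary 3.** *In any dimension, there are $O(e^{5r^2/\sigma^2}/\varepsilon)$ positively weighted examples whose estimator, with the same bandwidth, is within $\varepsilon$ of $f(x)$ for all $|x|\le r$.*

## 5 Conclusions

For a fixed query radius, $\Theta(1/\varepsilon)$ synthetic tokens are necessary and sufficient to reproduce softmax attention uniformly in unrestricted dimension. The upper bound holds for an unmodified attention layer. With signed normaliser weights and centred keys, the dependence on the radius is also determined up to an absolute constant.

Theorem 1 has three limitations. It preserves the attention output but not the normaliser, so decoding with appended tokens is covered only by Theorem 2. For centred keys, the best constant $c$ in a bound $e^{(c+o(1))\rho}/\varepsilon$ lies in $[1,1+2\sqrt2]$, and we have not determined it. Finally, both upper bounds rely on finding violating queries. Whether the same sizes can be reached for the whole query ball in polynomial time remains open.

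## Supplementary Material

### Appendix A: The Hilbert Space Behind Token Herding

For symmetric kernels, write $K\succeq L$ if $K-L$ is positive semidefinite. We use two classical facts [1, 17].

- **Membership.** A function $f$ belongs to the reproducing kernel Hilbert space (RKHS) of $K$, with $\|f\|^2\le c$, if and only if $cK(x,x')\succeq f(x)f(x')$.
- **Products.** Pointwise products of positive semidefinite kernels are positive semidefinite. Hence $K_1\succeq L_1\succeq0$ and $K_2\succeq L_2\succeq0$ imply $K_1K_2\succeq L_1L_2$.

For $\beta>0$ and $w\in\mathbb R^d$ we have

$$
e^{\beta\langle q,q'\rangle}
=e^{-|w|^2/\beta}\,e^{\langle q+q',w\rangle}\,e^{\beta\langle q-w/\beta,\;q'-w/\beta\rangle}
\;\succeq\;e^{-|w|^2/\beta}\,e^{\langle q+q',w\rangle}. \tag{6}
$$

The inequality holds because the power series of the third factor is $1$ plus a sum of positive semidefinite kernels.

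On pairs $(q,u)\in\mathbb R^d\times\mathbb R^{d'}$ define

$$
\Gamma\big((q,u),(q',u')\big)=e^{\beta\langle q,q'\rangle}\,Z(q+q')\,\Big(\langle u,u'\rangle+\langle u,A(q)\rangle\langle u',A(q')\rangle\Big). \tag{7}
$$

Each of the three factors is positive semidefinite. Let $\mathcal H$ be the RKHS of $\Gamma$, with norm $\|\cdot\|$. To a token $(k,v)$ we associate the function

$$
\Phi_{k,v}(q,u)=e^{\langle q,k\rangle}\langle u,\,v-A(q)\rangle .
$$

The *residual* of an ordinary cache is $R_S=\sum_{(k,v)\in S}\Phi_{k,v}$. It satisfies

$$
R_S(q,u)=Z_S(q)\,\langle u,\,A_S(q)-A(q)\rangle. \tag{8}
$$

*Step 1) Every token lies in $\mathcal H$.*

**Lemma 1.** *Let $D(k)=\sum_jp_je^{-|k-k_j|^2/\beta}$. For all $k$ and $v$, we have $\Phi_{k,v}\in\mathcal H$ and*

$$
\|\Phi_{k,v}\|^2\le\frac{1+|v|^2}{D(k)} .
$$

*Proof.* Apply (6) with $w=k-k_j$, multiply by $p_je^{\langle q+q',k_j\rangle}$, and sum over $j$. This gives

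$$
e^{\beta\langle q,q'\rangle}Z(q+q')\succeq D(k)\,e^{\langle q,k\rangle}e^{\langle q',k\rangle}.
$$

The last factor of (7) is $\langle\xi,\xi'\rangle$, where $\xi=(u,-\langle u,A(q)\rangle)\in\mathbb R^{d'+1}$ and $\xi'$ is defined likewise. Also $\langle u,v-A(q)\rangle=\langle\xi,(v,1)\rangle$. By Cauchy–Schwarz,

$$
(1+|v|^2)\langle\xi,\xi'\rangle\succeq\langle u,v-A(q)\rangle\langle u',v-A(q')\rangle .
$$

Multiply the two inequalities and apply the membership criterion. ∎

*Step 2) Translated input tokens have bounded mean square norm.*

**Lemma 2.** *Let $Q=(1+2/\beta)\,e^{1+2/\beta}$. For every $q_0\in\mathbb R^d$,*

$$
\sum_i\frac{p_i}{D(k_i+\beta q_0)}\le Q\,e^{\beta|q_0|^2}.
$$

*Proof.* Put $\nu_i=p_ie^{2\langle q_0,k_i\rangle}$. We have

$$
\frac{|k_i+\beta q_0-k_j|^2}\beta=\frac{|k_i-k_j|^2}\beta+2\langle q_0,k_i-k_j\rangle+\beta|q_0|^2 ,
$$

so the sum in the lemma equals

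$$
e^{\beta|q_0|^2}\sum_i\frac{\nu_i}{\sum_j\nu_je^{-|k_i-k_j|^2/\beta}} .
$$

Write $i\sim j$ if $\langle k_i,k_j\rangle\ge-\beta/2$. This relation is symmetric and reflexive. If $i\sim j$, then $|k_i-k_j|^2\le2+\beta$, and so $e^{-|k_i-k_j|^2/\beta}\ge e^{-1-2/\beta}$. It therefore suffices to show that

$$
\sum_i\frac{\nu_i}{\sum_{j\sim i}\nu_j}\le1+\frac2\beta. \tag{9}
$$

Let $I$ be a set of $t\ge1$ indices, no two of which are related. Then

$$
0\le\Big|\sum_{i\in I}k_i\Big|^2\le t-\frac\beta2\,t(t-1),
$$

so $t\le1+2/\beta$.

We finish with the weighted form of the Caro–Wei argument [4, 15]. Give each index $i$ an independent exponential variable of rate $\nu_i$. Let $I$ contain those $i$ whose variable is the smallest among all $j\sim i$. Almost surely, no two members of $I$ are related. The expected size of $I$ is the left side of (9), which proves the claim. ∎

*Step 3) Kernel sections are positive combinations of tokens.*

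**Lemma 3.** *Let $|q_0|\le\rho$ and $|u_0|=1$, and define $a,h_i,\omega_i,k_i',v_i'$ as in Algorithm 1. Put $\Omega=(2+2/\eta)e^\rho$. Then $0<\omega_i\le\Omega$, $|k_i'-k_i|\le\eta$, $|v_i'-v_i|\le\eta$, and*

$$
\sum_ip_i\omega_i\,\Phi_{k_i',v_i'}=\Gamma\big(\cdot,(q_0,u_0)\big). \tag{10}
$$

*Proof.* Since $|a|\le1$ and $0<h_i\le e^\rho$, we have $2e^\rho/\eta\le\omega_i\le\Omega$. The key moves by $\beta|q_0|\le\eta$. The value moves by

$$
|v_i'-v_i|=\frac{h_i\,|u_0+av_i|}{\omega_i}\le\frac{2e^\rho}{\omega_i}\le\eta .
$$

For every $q$,

$$
\omega_i\big(v_i'-A(q)\big)=M\big(v_i-A(q)\big)+h_i\big(u_0+aA(q)\big).
$$

Multiply by $p_ie^{\langle q,k_i+\beta q_0\rangle}$ and sum over $i$. The terms containing $M$ cancel by (3), and what remains on the right is

$$
e^{\beta\langle q,q_0\rangle}\,Z(q+q_0)\,\big(u_0+aA(q)\big).
$$

Its inner product with $u$ is $\Gamma((q,u),(q_0,u_0))$, because $a=\langle u_0,A(q_0)\rangle$. ∎

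### Appendix B: Proofs of the Main Results

**Proof of Theorem 1.** Put $B=7Qe^{\eta\rho}$. Since $2/\beta=2\rho/\eta$ and $14e^2<104$, definition (4) gives

$$
\varepsilon\,s_0\,e^{-1-\mu\rho}\ge\Omega B. \tag{11}
$$

*The initial cache.* By (3) with $w=0$, we have $\sum_ip_i\Phi_{k_i,v_i}=0$. For $s_0$ independent draws, Lemma 1 and Lemma 2 with $q_0=0$ therefore give

$$
\mathbb E\|R_S\|^2=s_0\sum_ip_i\|\Phi_{k_i,v_i}\|^2\le2s_0Q .
$$

The mean sampled key $\bar k$ satisfies $\mathbb E|\bar k-\sum_ip_ik_i|^2\le1/s_0$. By Markov's inequality, the list is accepted with probability at least $1-\rho^2/s_0\ge1/2$. The residual $R_0$ of the accepted list thus obeys

$$
\mathbb E\|R_0\|^2\le4s_0Q\le s_0B. \tag{12}
$$

For the accepted list, $|\bar k|\le\mu+1/\rho$. Appending tokens only increases $Z_S$. By Jensen's inequality, at every later time and for every $|q|\le\rho$,

$$
Z_S(q)\ge s_0e^{\langle q,\bar k\rangle}\ge s_0e^{-1-\mu\rho}. \tag{13}
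$$

*One update.* Condition on the past, including a violating query $q_0$. By (8), (13), (11) and the choice of $u_0$,

$$
R_S(q_0,u_0)=-Z_S(q_0)\,|A_S(q_0)-A(q_0)|\le-\Omega B .
$$

Lemma 3 gives $1+|v_i'|^2\le1+(1+\sqrt2)^2<7$. Also $\beta|q_0|^2\le\eta\rho$. Lemmas 1 and 2 then yield

$$
\sum_ip_i\omega_i\|\Phi_{k_i',v_i'}\|^2\le7\Omega\sum_i\frac{p_i}{D(k_i+\beta q_0)}\le\Omega B .
$$

Let $W=\sum_ip_i\omega_i\in(0,\Omega]$, and let $\Phi$ be the function associated with the appended token. By (2), (10) and the reproducing property,

$$
\begin{aligned}
\mathbb E\|R_S+\Phi\|^2-\|R_S\|^2
&=\frac1W\Big(2R_S(q_0,u_0)+\sum_ip_i\omega_i\|\Phi_{k_i',v_i'}\|^2\Big)\\
&\le-\frac{\Omega B}W\le-B .
\end{aligned} \tag{14}
$$

*Counting updates.* Let $T\in\{0,1,\dots,\infty\}$ be the total number of updates, and let $R_t$ be the residual after $\min(t,T)$ of them. By (14),

$$
\mathbb E\|R_{t+1}\|^2\le\mathbb E\|R_t\|^2-B\,\mathbb P(T>t).
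$$

Summing over $t$ and using (12) gives $\mathbb ET=\sum_{t\ge0}\mathbb P(T>t)\le s_0$.

*Existence.* Fix one violating query for each cache that is not $\varepsilon$-accurate, and always supply that query. There are finitely many possible histories of each length, so no question of measurability arises. The process stops only at an $\varepsilon$-accurate cache. Since $\mathbb ET\le s_0$, some run has $T\le s_0$, and its final cache has at most $2s_0$ tokens.

The displacement bounds are part of Lemma 3. For $\eta=\sqrt2$ we have $\eta+2/\eta=2\sqrt2<3$, which gives the stated size. ∎

**Proof of Theorem 2.** Let $\mathcal F$ be the RKHS of $e^{\langle q,q'\rangle/\rho}$. We work in the direct sum of $1+d'$ copies of $\mathcal F$. Put $g_i(q)=e^{\langle q,k_i\rangle}(1,v_i)$, so that $\sum_ip_ig_i=(Z,N)$. By (6) with $\beta=1/\rho$ and $w=k_i$, we have $\|g_i\|^2\le2e^\rho$. Set

$$
\delta=\tfrac14\varepsilon e^{-\mu\rho},\qquad s=\lceil6e^{(1+\mu)\rho}/\varepsilon\rceil\ge\sqrt2\,e^\rho/\delta .
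$$

The average $\hat g$ of $s$ independent draws has $\mathbb E\|(Z,N)-\hat g\|^2\le2e^\rho/s$. Fix a draw for which $R=(Z,N)-\hat g$ satisfies $\|R\|^2\le2e^\rho/s$.

While some $|q_0|\le\rho$ has $|R(q_0)|>\delta$, add to $\hat g$ the function

$$
q\mapsto e^{\langle q,\,q_0/\rho\rangle}\,e^{-|q_0|^2/\rho}\,R(q_0).
$$

This is one signed token, with key $q_0/\rho$ in the unit ball. By the reproducing property, it lowers $\|R\|^2$ by

$$
e^{-|q_0|^2/\rho}|R(q_0)|^2>e^{-\rho}\delta^2 .
$$

Hence there are at most $2e^{2\rho}/(s\delta^2)\le s$ steps. At the end, $\hat g=(\hat Z,\hat N)$ has at most $2s$ tokens, and $|R(q)|\le\delta$ for all $|q|\le\rho$. Jensen's inequality gives $Z(q)\ge e^{-\mu\rho}$, so (5) follows.

Now let further tokens contribute $Z'\ge0$ and $N'$ at a query $q$, with $|N'|\le Z'$. The exact output $A^+=(N+N')/(Z+Z')$ has norm at most one. By (5),

$$
\bigg|\frac{\hat N+N'}{\hat Z+Z'}-A^+\bigg|
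=\frac{|(\hat N-N)-(\hat Z-Z)A^+|}{\hat Z+Z'}
\le\frac{\varepsilon Z/2}{3Z/4}\le\varepsilon .
$$

The case $Z'=0$ is $\varepsilon$-accuracy for the original input. ∎

**Proof of Theorem 3.** The output of a signed cache lies in the span of its values. It depends on $q$ only through the inner products of $q$ with its keys. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $s$ be the size of an $\varepsilon$-accurate cache of the stated kind.

*(a)* Take $m=\lfloor\sinh\rho/(4\varepsilon)\rfloor$ and the $2m$ tokens $(e_i,e_i)$ and $(-e_i,-e_i)$. Then $A(\rho e_i)=\alpha e_i$, where

$$
\alpha=\frac{\sinh\rho}{\cosh\rho+m-1}\ge\frac1{\coth\rho+1/(4\varepsilon)}\ge2\varepsilon .
$$

Suppose $s\le m/2$, and let $U$ be the span of the synthetic values. Then $\sum_i\operatorname{dist}(e_i,U)^2=m-\dim U\ge m/2$, so some $e_i$ is at distance at least $1/\sqrt2$ from $U$. The error at $\rho e_i$ is at least $\sqrt2\,\varepsilon$, a contradiction. Thus

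$$
s>\frac m2\ge\frac{\sinh\rho}{16\varepsilon}\ge\frac{e^\rho}{40\varepsilon}.
$$

*(b)* Take $m=\lfloor\rho^2/(10\varepsilon)\rfloor\ge1$, the $2m$ tokens $(\pm e_i,1)$, and $2m$ copies of $(0,-1)$. Then

$$
A(q)=\frac{b(q)-1}{b(q)+1},\qquad b(q)=\frac1m\sum_i\cosh q_i .
$$

If $s<m$, there is a $q$ of norm $\rho$ orthogonal to all synthetic keys. The cache gives the same output at $q$ and at $0$. However, $A(0)=0$, whereas $b(q)>1+\rho^2/(2m)\ge1+5\varepsilon$ gives

$$
A(q)>\frac{5\varepsilon}{2+5\varepsilon}\ge2\varepsilon .
$$

One of the two errors exceeds $\varepsilon$, so $s\ge m$.

*(c)* Take $m=\lfloor\rho^2/(9\varepsilon^2)\rfloor$ and the $2m$ tokens $(e_i,1)$ and $(-e_i,-1)$. Then $A(q)=\sum_i\sinh q_i/\sum_i\cosh q_i$.

If $s\le m/2$, there are $t\ge m/2$ coordinates on which all keys of the cache vanish. Let $q$ equal $\rho/\sqrt t$ on these coordinates and zero elsewhere. The cache gives the same output at $q$ and at $-q$, whereas

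$$
-A(-q)=A(q)\ge\frac tm\tanh\frac\rho{\sqrt t}\ge\frac12\tanh(3\varepsilon)>\varepsilon .
$$

This is a contradiction. Since $\lfloor x\rfloor\ge0.9x$ for $x\ge10$, we obtain $s>m/2\ge\rho^2/(20\varepsilon^2)$.

*(d)* Take $m=\lfloor1/(4\varepsilon^2)\rfloor$ and the tokens $(0,e_i)$, so that $A\equiv m^{-1}\sum_ie_i$. If $s\le m/2$, the output vanishes in at least $m/2$ coordinates. Its error is then at least $1/\sqrt{2m}>\varepsilon$. Thus $s>m/2\ge1/(10\varepsilon^2)$. ∎

**Proof of Corollary 1.** Apply Theorems 1 and 2 with $\mu=0$, together with Theorem 3(a). ∎

**Proof of Corollary 2.** Apply Theorem 1 to each layer, using $\mu\le1$. Let $x_\ell$ and $\hat x_\ell$ be the states of the original and compressed networks, with $x_0=\hat x_0$. Accuracy holds in particular at the query $q_\ell(\hat x_{\ell-1})$, so $|\hat x_\ell-T_\ell(\hat x_{\ell-1})|\le\varepsilon$. Therefore

$$
|\hat x_\ell-x_\ell|\le\varepsilon+\lambda|\hat x_{\ell-1}-x_{\ell-1}|,
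$$

and the claim follows by induction. ∎

**Proof of Corollary 3.** Set $k_i=x_i/r$, $v_i=y_i$ and $p_i\propto e^{-|x_i|^2/(2\sigma^2)}$. Then $f(x)=A(rx/\sigma^2)$. Apply Theorem 1 with $\rho=\max(1,r^2/\sigma^2)$ to obtain a cache $S$. Turn each $(k,v)\in S$ into the example $(rk,v)$ with weight $e^{r^2|k|^2/(2\sigma^2)}$. The weighted estimator of these examples is exactly $A_S(rx/\sigma^2)$. ∎
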